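# Optimal lag weights for second-order differenced variance estimation on arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract** Combining Gasser-type variance estimators over many lags gives an efficient estimator on an equidistant design. We ask which combinations remain efficient when the design points are distinct but otherwise arbitrary. We assume i.i.d. errors with kurtosis in $(1,\infty)$, a regression function of bounded variation, and $k\to\infty$ lags with $k=O(n^r)$ for some $r<1/2$. For lag weights of bounded $\ell^1$ norm, we give a necessary and sufficient condition for efficiency uniformly over designs. The usual least squares weights violate it. Among all nonrandom lag weights summing to one, the smallest worst-case relative excess of the mean square error is $\{C_*+o(1)\}/\log k$, where $C_*$ is an absolute constant between $0.076$ and $2$. Weights proportional to $1/l$ attain this constant, and weights chosen with knowledge of the design cannot improve it.

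## 1 Introduction

Let the data follow the regression model

$$Y_i=m(x_i)+\epsilon_i\quad(i=1,\dots,n),\tag{1}$$

with fixed design points $0\le x_1<\dots<x_n\le1$. The errors are i.i.d. with mean zero, variance $\sigma^2$ and kurtosis $\gamma_4=\mathrm E(\epsilon^4)/\sigma^4\in(1,\infty)$. We call an estimator of $\sigma^2$ efficient if its mean square error (MSE) is $\{1+o(1)\}(\gamma_4-1)\sigma^4/n$, as it would be for $n^{-1}\sum\epsilon_i^2$.

The fixed-order differenced estimators of Rice (1984), Gasser et al. (1986) and Hall et al. (1990) are not efficient. Müller and Stadtmüller (1999) and Tong and Wang (2005) combined first-order differences over many lags by regression. For equidistant designs, Tong et al. (2013) showed that the ordinary, weighted and generalized least squares versions of this method are asymptotically equivalent and efficient. Wang et al. (2017) reduced the bias by using lagged second-order differences, and Dai et al. (2017) extended the regression method to higher orders.

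Less is known for other designs. Du and Schick (2009) studied a covariate-matched Gasser-type estimator for random covariates with a density. Aronow and Lopatto (2026) obtained rates of convergence for rough design densities bounded away from zero and infinity. We know of no efficiency theory for lagged second-order differences that covers all designs.

In their closing discussion, Wang et al. (2017) wrote down the lag-$l$ Gasser-type estimator for a general design:

$$\tilde s_l=\frac1{n-2l}\sum_{i=l+1}^{n-l}\frac{\{(1-a_{il})Y_{i-l}-Y_i+a_{il}Y_{i+l}\}^2}{(1-a_{il})^2+1+a_{il}^2},\qquad a_{il}=\frac{x_i-x_{i-l}}{x_{i+l}-x_{i-l}}.\tag{2}$$

For $x_i=g(i/n)$, they reduced it to the equidistant case when $g'$ stays away from zero and $g''$ is close to zero. This suggests a question. Does averaging (2) over lags give efficiency on every design, and how should the lags be weighted?

We find that the number of lags is not enough to decide this: the weight must also be spread over many dyadic scales. Under the assumptions stated at the start of Sect. 2, we prove the following.

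- For weights of bounded $\ell^1$ norm, an explicit condition characterizes efficiency uniformly over designs (Theorem 3). The weights of Wang et al. (2017) asymptotically lose more than 3.2% in the worst case.
- Harmonic weights are asymptotically minimax among all lag weights, including the constant. Their worst-case relative loss is of order $1/\log k$. There are designs on which no lag weights, not even the generalized least squares weights, do asymptotically better (Theorem 4).
- If $x_i=g(i/n)$ and $g'>0$ almost everywhere, the weights of Wang et al. (2017) are efficient with no condition on $g''$. They are inefficient for an explicit continuous, strictly increasing $g$ (Theorem 5).

The proofs borrow three classical ideas: records of a random permutation (Rényi 1962), logarithmic averaging over scales (Bedford and Fisher 1992), and the asymptotic optimality of the sample mean of a stationary process (Grenander and Rosenblatt 1957).

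Section 2 states the results, Sect. 3 works out two examples, and Sect. 4 discusses limitations. The proofs are in Appendices 1–4.

## 2 Main results

In all asymptotic statements involving $n$, we assume that $k\to\infty$ and $k=O(n^r)$ for some $r<1/2$. The error law is fixed. The function $m$ ranges over the class $\mathcal M$ of functions with total variation at most a fixed $V$. Lag weights $b=(b_1,\dots,b_k)$ are real and nonrandom, sum to one, and may depend on $n$.

### 2.1 Lagged Gasser-type estimators on a general design

Write $\hat\sigma_b^2=\sum_{l\le k}b_l\tilde s_l=Y^TDY$, where $D$ is symmetric and $\mathrm{tr}(D)=1$. The relative excess risk on a design $x$ is

$$R_n(b,x)=\sup_{m\in\mathcal M}\frac{n\,\mathrm{MSE}(\hat\sigma_b^2)}{(\gamma_4-1)\sigma^4}-1.$$

By the variance formula for quadratic forms (see Dette et al. 1998), the corresponding quantity at $m=0$ is

$$R_n^0(b,x)=\frac1n\sum_p(nD_{pp}-1)^2+\frac{2n}{\gamma_4-1}\sum_{p\ne q}D_{pq}^2.\tag{3}$$

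Efficiency therefore requires the squared errors to receive nearly equal weights.

Each summand of (2) divides a unit weight among its three squared errors in the proportions

$$(c_-,c_0,c_+)(a)=\frac{\big((1-a)^2,\;1,\;a^2\big)}{(1-a)^2+1+a^2}.$$

At lag $l$, the point $p$ belongs to three triples. Its surplus weight is

$$u_l(p)=c_-(a_{p+l,l})+c_0(a_{p,l})+c_+(a_{p-l,l})-1.$$

This depends only on $x_p,x_{p\pm l},x_{p\pm2l}$, and it is unchanged by increasing affine maps of these points. With $b_l'=nb_l/(n-2l)$, we have

$$nD_{pp}=\sum_{l\le k}b_l'\{1+u_l(p)\}\qquad(2k<p\le n-2k).\tag{4}$$

To remove end effects, call a strictly increasing sequence $(x_i)_{i\in\mathbb Z}$ a *periodic design* if its gaps are periodic, with any period. Let $\mathrm{av}$ denote the average over a period, and put

$$\langle f,f'\rangle=\mathrm{av}(ff'),\qquad \|f\|^2=\langle f,f\rangle,\qquad K(l,l')=\langle u_l,u_{l'}\rangle.$$

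The first lemma shows that, on every design, surpluses at distant scales are nearly orthogonal.

**Lemma 1** *For every periodic design and all $1\le l\le l'$, we have $\mathrm{av}(u_l)=0$ and*

$$|K(l,l')|\le\min\Big(\frac13,\frac{2l}{l'}\Big),\qquad \mathrm{av}|u_{l'}-u_l|\le\frac{8(l'-l)}l.$$

Let $\mathcal K_k$ be the closed convex hull of the matrices $(K(l,l'))_{l,l'\le k}$ over all periodic designs. Define

$$\Phi(b)=\max_{K\in\mathcal K_k}b^TKb,\qquad Q(b)=\int_0^\infty\Big(\sum_{t/2<l\le t}b_l\Big)^2\frac{dt}t.$$

Thus $\Phi(b)$ is the supremum of $\|\sum b_lu_l\|^2$ over periodic designs, and $Q(b)$ measures how strongly $b$ concentrates on single dyadic scales. The next lemma shows that surpluses at nearby scales need not cancel.

**Lemma 2** *The symmetric matrix with entries $K_0(l,l')=\frac18(2l/l'-1)_+$ for $l\le l'\le k$ belongs to $\mathcal K_k$. For all lag weights $b$,*

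$$b^TK_0b\ge\max\Big\{\frac{Q(b)}8,\ \frac{1-\log2}{4\log(2k)}\Big\}.$$

### 2.2 Estimation methodology

Wang et al. (2017) take the intercept in the ordinary least squares regression of the lagged estimators on $l^4/n^4$. The resulting weights are

$$b_l^{\mathrm{LS}}=\frac1k\beta\Big(\frac lk\Big)+O(k^{-2}),\qquad\beta(v)=\frac{25}{16}-\frac{45}{16}v^4.$$

Most of their mass lies in the top few dyadic scales. The *harmonic weights*

$$h_l=\frac{1/l}{\sum_{j\le k}1/j}$$

give about the same mass to every scale.

To retain the bias correction, one can run the same regression by weighted least squares with weights $1/l$. With $S_j=\sum_{l\le k}l^{j-1}$, the intercept has weights

$$h_l^{\mathrm{LS}}=\frac{1-(S_4/S_8)l^4}{l\,(S_0-S_4^2/S_8)}.$$

They satisfy $\sum h_l^{\mathrm{LS}}l^4=0$. Since $S_4^2/S_8\to1/2$, we also have $\|h^{\mathrm{LS}}-h\|_1=O(1/\log k)$.

### 2.3 Asymptotic results

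Below, $\sup_x$ runs over all designs of $n$ distinct points in $[0,1]$.

**Theorem 3** *Suppose that $\|b\|_1$ is bounded. Then $\sup_xR_n(b,x)\to0$ if and only if*

$$\|b\|_2\to0\quad\text{and}\quad Q(b)\to0.$$

*For nonnegative weights, $\sup_xR_n(b,x)$ is of exact order $Q(b)$. For the ordinary least squares weights,*

$$\liminf_{n\to\infty}\ \sup_xR_n(b^{\mathrm{LS}},x)\ge\frac{2129}{65536}>0.032.$$

**Theorem 4** *The limit $C_*=\lim_{k\to\infty}\Phi(h)\log k$ exists and satisfies $(1-\log2)/4\le C_*<2$. Each of*

$$\sup_x\inf_bR_n(b,x),\qquad\inf_b\sup_xR_n(b,x),\qquad\sup_xR_n(h,x),\qquad\sup_xR_n(h^{\mathrm{LS}},x)$$

*equals $\{C_*+o(1)\}/\log k$. The infima are over all $b\in\mathbb R^k$ with $\sum b_l=1$, with no restriction on signs or size.*

**Remark 1** In the first quantity the weights may depend on the design and on the error law. It therefore covers generalized least squares with the exact covariance matrix and any nonrandom regressors. On equidistant designs, ordinary least squares is already efficient. On general designs it can be inefficient, although efficient lag weights always exist.

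The unfavourable designs in Theorems 3 and 4 change with $n$. The last result treats a fixed design function.

**Theorem 5** *Let $x_i=g(i/n)$, where $g:[0,1]\to[0,1]$ is strictly increasing.*

1. *If $g'>0$ almost everywhere, $\|b\|_1$ is bounded and $\|b\|_2\to0$, then $R_n(b,x)\to0$. In particular this holds for $b^{\mathrm{LS}}$.*
2. *Let $g$ be the continuous, strictly increasing function of Salem (1943) determined by $g(t/2)=g(t)/3$ and $g((1+t)/2)=\{1+2g(t)\}/3$. Then $\liminf R_n(b^{\mathrm{LS}},x)>0$.*

## 3 Examples

We evaluate $b^TKb$, the contribution of unequal weighting to (3), in two cases. The values are calculated analytically.

*Sampling in bursts.* Take bursts of $4k$ equally spaced points, separated by pauses whose length relative to the spacing tends to infinity. A triple that straddles a pause becomes a first-order difference, with proportions $(0,\frac12,\frac12)$ or $(\frac12,\frac12,0)$. All other triples have proportions $(\frac16,\frac23,\frac16)$.

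Counting from either end of a burst, $u_l$ is therefore $-1/3$ at the first $l$ points and $1/3$ at the next $l$ points. It vanishes elsewhere. Hence $K(l,l')=(2l-l')_+/(9k)$ for $l\le l'\le k$.

*Randomly ordered gaps.* Take gaps of very different sizes and arrange them in random order. The proof of Lemma 2 shows that the average matrix is $K_0$.

**Table 1** Leading term of $b^TKb$ as $k\to\infty$

| Design | $b_l=1/k$ | $b^{\mathrm{LS}}$ | $h$ |
|---|---|---|---|
| Equidistant | $0$ | $0$ | $0$ |
| Bursts | $1/54$ | $0.0131$ | $2(1-\log2)/(9\log^2k)$ |
| Randomly ordered gaps | $1/32$ | $0.0325$ | $(1-\log2)/(4\log k)$ |

Irregularity at a single scale is enough to make the usual weights inefficient. The loss of order $1/\log k$ for harmonic weights arises when the design is irregular at many scales.

## 4 Discussion

The logarithmic loss comes from reducing the data to $\tilde s_1,\dots,\tilde s_k$ and combining these linearly. It is not a lower bound for all variance estimators. Lagged first-order differences have no surplus weights away from the ends, although they do not remove linear trends. Pooled residuals from straight-line fits on blocks of $k$ points give $O(1/k)$ in (3) on every design.

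The results are asymptotic, and the losses in Table 1 are a few percent. For harmonic weights the second term of (3) is of order $1/\log^2k$, which can outweigh the gain at moderate $k$. On equidistant designs the usual weights remain preferable.

We have not found the numerical value of $C_*$. Higher-order differences also remain open, because Lemma 1 uses a monotonicity property of three-point interpolation.

## Appendix 1: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The proportions sum to one, so $\mathrm{av}(u_l)=0$. Since $c_0\in[\frac12,\frac23]$ and $c_\pm\in[0,\frac12]$, we have $-\frac12\le u_l\le\frac23$. Averaging $(u_l+\frac12)(\frac23-u_l)\ge0$ gives $\|u_l\|^2\le\frac13$, and hence $|K(l,l')|\le\frac13$.

Differentiation gives, for $a\le1/2$,

$$|c_-'|+|c_0'|+|c_+'|=\frac{1-a^2}{(1-a+a^2)^2}\le2.\tag{5}$$

By symmetry the bound $2$ holds on all of $[0,1]$.

For $i_1\le i_2\le i_3$ with $i_1<i_3$, consider the ratio

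$$\frac{x_{i_2}-x_{i_1}}{x_{i_3}-x_{i_1}}.$$

It is nondecreasing in $i_2$ and nonincreasing in $i_1$ and $i_3$. Pass from the triple $(i-l,i,i+l)$ to $(i+1-l,i+1,i+1+l)$ by moving one index at a time, in any fixed order.

Moving the middle index increases the ratio by at most $(x_{i+1}-x_i)/(x_{i+l}-x_{i+1-l})$. For $i_0\le i<i_0+l$, the denominator is at least $x_{i_0+l}-x_{i_0}$. Any $l$ consecutive increases thus sum to at most one, and the average increase is at most $1/l$.

The other two moves can only decrease the ratio. By periodicity, their average total decrease equals the average increase. It follows that

$$\mathrm{av}|a_{i+1,l}-a_{il}|\le2/l.$$

The triple $(i-l,i,i+l+1)$ is one such move away from both the lag-$l$ triple and the lag-$(l+1)$ triple centred at $i$. So also

$$\mathrm{av}|a_{i,l+1}-a_{il}|\le2/l.$$

By (5), these two bounds imply

$$\mathrm{av}|u_l(p+1)-u_l(p)|\le4/l,\qquad\mathrm{av}|u_{l+1}-u_l|\le8/l.\tag{6}$$

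Summing the second inequality over lags proves the last claim of the lemma.

Finally, put

$$F(p)=\sum_{p-l<i\le p}c_+(a_{il})-\sum_{p<i\le p+l}c_-(a_{il}).$$

Then $|F|\le l/2$ and $u_l(p)=F(p-1)-F(p)$. Summation by parts and (6) give

$$|K(l,l')|=\big|\mathrm{av}\big[F(p)\{u_{l'}(p+1)-u_{l'}(p)\}\big]\big|\le2l/l'.\qquad\square$$

**Proof of Lemma 2.** Let $\tau$ be a uniform random permutation of $1,\dots,4k$. Repeat the gaps $\theta^{\tau(1)},\dots,\theta^{\tau(4k)}$ periodically, and let $\theta\to\infty$.

For $l\le k$, the ratio $a_{il}$ tends to $0$ if the largest of the $2l$ gaps in the triple lies to the right of $x_i$. Otherwise it tends to $1$. Hence

$$u_l(p)\to\tfrac12(1-\xi_l^+-\xi_l^-).$$

Here $\xi_l^+$ indicates that the largest of the first $2l$ gaps to the right of $x_p$ is among the first $l$, and $\xi_l^-$ is the same indicator on the left. The two families are independent, because they depend on the relative orders within disjoint sets of gaps.

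Each indicator has mean $1/2$. If $l\le l'\le2l$, then $\xi_l^+\xi_{l'}^+=1$ exactly when the largest of the first $2l'$ gaps is among the first $l$. This has probability $l/(2l')$. If $l'\ge2l$, permuting the first $2l$ gaps leaves $\xi_{l'}^+$ unchanged, so the two indicators are independent. Therefore

$$\mathrm E\,K(l,l')\to\frac12\Big(\frac l{2l'}-\frac14\Big)_+=K_0(l,l'),$$

and $K_0\in\mathcal K_k$.

With $s=\log(l'/l)$, we have

$$8K_0(l,l')=(2e^{-|s|}-1)_+=(\log2-|s|)_++\int_0^{\log2}(w-|s|)_+\,2e^{-w}dw.\tag{7}$$

Put $W_w(t)=\sum_{t-w<\log l\le t}b_l$. This function has integral $w$ and is supported in $[0,\log k+w]$. For $0<w\le\log2$, the Cauchy–Schwarz inequality gives

$$\sum_{l,l'}b_lb_{l'}\big(w-|\log(l'/l)|\big)_+=\int W_w^2\ge\frac{w^2}{\log(2k)}.\tag{8}$$

For $w=\log2$, the integral in (8) is $Q(b)$. Keeping only the first term on the right of (7) thus gives the first bound. Keeping both terms gives the second, because $w^2=\int(w-|s|)_+ds$ and $\int(2e^{-|s|}-1)_+ds=2(1-\log2)$. $\square$

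## Appendix 2: Proof of Theorem 3

**The regression function.** Write $\tilde s_l=Y^TD_lY$, and let $m$ also denote the vector $(m(x_i))$. The matrix $D_l$ is positive semidefinite. Its operator norm is at most $3/(n-2l)$, since each point lies in at most three triples.

Let $V_i$ be the variation of $m$ on $[x_{i-l},x_{i+l}]$. At $Y=m$, the $i$th summand of (2) is at most $V_i^2/2$. Since $V_i\le V$ and $\sum V_i\le2lV$,

$$m^TD_lm\le\frac{lV^2}{n-2l},\qquad m^TD_l^2m\le\frac{3lV^2}{(n-2l)^2}.$$

For bounded $\|b\|_1$, the $L^2$ norm of $m^TDm+2m^TD\epsilon$ is therefore $O(k/n)$.

**The errors.** Two points at index distance $j$ share at most two triples of lag $j$ and one of lag $j/2$. Hence $|nD_{p,p\pm j}|\le|b_j'|+|b_{j/2}'|$, where undefined weights are zero. The second term of (3) is thus $O(\|b\|_2^2)$.

For bounded $\|b\|_1$, every $nD_{pp}$ is bounded. By (4), for all but $4k$ indices $p$,

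$$nD_{pp}-1=\sum_lb_lu_l(p)+O(k/n).\tag{9}$$

In particular $R_n^0$ is bounded, and Minkowski's inequality gives

$$R_n^0\le R_n\le R_n^0+O(k/\sqrt n).\tag{10}$$

Every finite design extends to a periodic one by $x_{i+n}=x_i+2$. Conversely, any $n$ consecutive points of a periodic design can be rescaled into $[0,1]$, and we may average over the starting point. Consequently,

$$\Phi(b)-O(k/n)\le\sup_xR_n(b,x)\le\Phi(b)+O\big(\|b\|_2^2+k/\sqrt n\big).\tag{11}$$

We also need a bound valid for all weights. If $x_{p-2k},\dots,x_{p+2k}$ are equally spaced, then $u_l(p)=0$ for $l\le k$, and the triangle inequality in $\ell^2$ gives

$$\sum_{q\ne p}(nD_{pq})^2=2\sum_j\Big(\frac23b_j'-\frac16b_{j/2}'\Big)^2\ge\frac12\|b'\|_2^2.\tag{12}$$

**Necessity.** Suppose $\sup_xR_n\to0$. Applying (12) to the equidistant design gives $\|b\|_2\to0$. Lemma 2 and (11) give $Q(b)\to0$.

**Sufficiency.** By (11), it suffices to show that $Q(b)\to0$ implies $\Phi(b)\to0$. For a periodic design, put $U(s)=u_{\lfloor e^s\rfloor}$ for $s\ge0$. Lemma 1 gives

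$$|\langle U(s),U(s')\rangle|\le4e^{-|s-s'|}.\tag{13}$$

Fix $\delta\in(0,1)$. Lemma 1 also gives $\|U(s)-u_l\|\le C\sqrt\delta$ for $0\le s-\log l\le\delta$. With $W_\delta$ as in Appendix 1, (13) and Young's inequality yield

$$\Big\|\sum b_lu_l\Big\|\le C\|b\|_1\sqrt\delta+\frac1\delta\Big\|\int W_\delta U\Big\|\le C\|b\|_1\sqrt\delta+\frac1\delta\Big(8\int W_\delta^2\Big)^{1/2}.$$

Let $\hat b(\omega)=\sum b_le^{-\mathrm i\omega\log l}$. By Plancherel's theorem,

$$\int W_w^2=\frac2\pi\int|\hat b(\omega)|^2\frac{\sin^2(w\omega/2)}{\omega^2}\,d\omega.$$

Taking $w=\log2$ shows that $Q(b)\to0$ forces $\hat b\to0$ in measure on bounded sets. Since $|\hat b|\le\|b\|_1$, dominated convergence gives $\int W_\delta^2\to0$. Letting $\delta\to0$ proves $\Phi(b)\to0$.

**Nonnegative weights.** Put $B_j(t)=\sum_{2^{j-1}t<l\le2^jt}b_l$. By Lemma 1, for every $t\in[1,2]$,

$$\Phi(b)\le4\sum_{j,j'}2^{-|j-j'|}B_j(t)B_{j'}(t)\le12\sum_jB_j(t)^2.$$

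Integrating against $dt/t$ and using Lemma 2, we get

$$Q(b)/8\le\Phi(b)\le18Q(b).\tag{14}$$

By (8), $Q(b)$ is at least $\|b\|_2^2\log2$ and at least $(\log2)^2/\log(2k)$. Thus $k/\sqrt n=o(Q(b))$, and (11) gives the exact order.

**Least squares weights.** Convergence of Riemann sums gives

$$(b^{\mathrm{LS}})^TK_0b^{\mathrm{LS}}\to\frac14\int_0^1v\beta(v)\int_{1/2}^1(2t-1)\beta(tv)\,dt\,dv.$$

The inner integral is $\frac{25}{64}-\frac{387}{1024}v^4$. Also $\int_0^1v\beta(v)dv=\frac5{16}$ and $\int_0^1v^5\beta(v)dv=-\frac1{48}$. The limit is therefore $2129/65536$, and (11) completes the proof. $\square$

## Appendix 3: Proof of Theorem 4

Define $C_*=\limsup_k\Phi(h)\log k$. It is finite by (14), and it is at least $(1-\log2)/4$ by Lemma 2.

Since $\|h\|_2=O(1/\log k)$, (11) gives $\sup_xR_n(h,x)\le\{C_*+o(1)\}/\log k$. The same bound holds for $h^{\mathrm{LS}}$, because $\sqrt\Phi$ and $\|\cdot\|_2$ are seminorms dominated by $\|\cdot\|_1$.

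It remains to show that the upper limit is a limit, that $C_*<2$, and that $\sup_x\inf_bR_n$ obeys the matching lower bound.

**Step 1: a scale-invariant kernel.** Choose a sequence $N\to\infty$ and periodic designs along which the upper limit is attained with $N$ lags. Let $T=\log(N+1)$, and define $U$ for these designs as in Appendix 2. Since

$$\int_0^TU(s)\,ds=\sum_{l\le N}\log(1+1/l)\,u_l=\sum_{l\le N}u_l/l+O(1),$$

we have $T^{-1}\|\int_0^TU\|^2\to C_*$. Put

$$\kappa_T(s)=\frac1T\int_0^T\langle U(t),U(t+|s|)\rangle\,dt.$$

By Lemma 1, $\mathrm{av}|U(t+\delta)-U(t)|\le C(\delta+e^{-t})$ for $0\le\delta\le1$. Hence $|\kappa_T(s)-\kappa_T(s')|\le C(|s-s'|+1/T)$. Along a subsequence, $\kappa_T$ converges pointwise to an even continuous function $\kappa$. Lemma 1 gives

$$|\kappa(s)|\le\min\big(\tfrac13,\,2e^{-|s|}\big).\tag{15}$$

A fixed shift of $t$ changes these averages by $O(1/T)$. So for $s,s'\ge0$,

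$$\frac1T\int_0^T\langle U(t+s),U(t+s')\rangle\,dt\to\kappa(s-s').\tag{16}$$

In particular $\kappa$ is positive definite. By (13) and dominated convergence,

$$C_*=\lim\frac2T\int_0^T\!\!\int_0^{T-s}\langle U(t),U(t+s)\rangle\,dt\,ds=\int_{-\infty}^\infty\kappa(s)\,ds.$$

Together with (15), this gives $C_*\le\frac23(1+\log6)<2$.

We claim that, for every fixed $k$, the matrix $K_*(l,l')=\kappa(\log(l'/l))$ belongs to $\mathcal K_k$. For any integer $j\ge1$, the subsampled design $(x_{p+ji})_{i\in\mathbb Z}$ is periodic, and its lag-$l$ surplus at $i$ is $u_{jl}(p+ji)$. Averaging over $p$ shows that $(K(jl,jl'))_{l,l'\le k}\in\mathcal K_k$.

Take $j=\lfloor e^t\rfloor$. Then $0\le\lfloor le^t\rfloor-jl\le l$, so Lemma 1 gives $\mathrm{av}|U(t+\log l)-u_{jl}|\le8/j$. Averaging over $t\in[0,T]$ and using (16) proves the claim.

**Step 2: one matrix that is unfavourable for all weights.** Let $J=\log k>1$, and put

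$$\bar K=(1-J^{-1})K_*+J^{-1}K_0\in\mathcal K_k,\qquad\phi_k=\inf_{\sum b_l=1}b^T\bar Kb.$$

We show that

$$\phi_k\ge\{C_*-o(1)\}/J.\tag{17}$$

Since $C_*<2$, we need only consider weights with $b^T\bar Kb\le2/J$. For these, Lemma 2 gives $Q(b)\le16$.

Let $B(s)=\sum_{\log l\le s}b_l$. Then $B(s)=\sum_{j\ge0}W_{\log2}(s-j\log2)$, and at most $1+J/\log2$ terms contribute on $[0,J]$. By the Cauchy–Schwarz inequality,

$$\int_0^J|B|\le(1+J/\log2)\sqrt{JQ(b)}=O(J^{3/2}).$$

Put $I=[-2\log J,\,J+2\log J]$ and $G(s)=\int_I\kappa(s-t)\,dt$. By (15), both $|G-C_*|$ and $|G'|$ are at most $4J^{-2}$ on $[0,J]$. Hence, uniformly over the weights under consideration,

$$\sum_lb_lG(\log l)=G(J)-\int_0^JBG'=C_*+O(J^{-1/2}).$$

The Cauchy–Schwarz inequality for the positive definite kernel $\kappa$ gives

$$\Big\{\sum_lb_lG(\log l)\Big\}^2\le b^TK_*b\iint_{I\times I}\kappa(s-t)\,ds\,dt=b^TK_*b\,\{C_*J+O(\log J)\}.$$

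As $C_*>0$, (17) follows. Since $\Phi(h)\ge\phi_k$, the upper limit defining $C_*$ is a limit.

**Step 3: one design that is unfavourable for all weights.** We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). It implies that if $X_1,\dots,X_M$ are independent positive semidefinite $d\times d$ matrices with $\mathrm EX_j=\mathrm{Id}$ and norm at most $L$, then for $0<\delta<1$,

$$\mathrm P\Big\{\lambda_{\min}\Big(M^{-1}\sum X_j\Big)\le1-\delta\Big\}\le d\exp\{-\delta^2M/(2L)\}.$$

Fix $\delta\in(0,1/4)$ and put $\eta=\frac\delta2\min\{1,(\gamma_4-1)^{-1}\}$. Choose a finite mixture of periodic designs whose average matrix $K'$ is within $\eta$ of $\bar K$ in operator norm. Build a random design from the following consecutive parts, each mapped affinely into its own subinterval of $[0,1]$.

- The first $\lceil\delta n\rceil$ points are equally spaced.
- Next come $M=\lfloor(n-\lceil\delta n\rceil)/\Lambda\rfloor$ independent blocks of $\Lambda=\lceil4k/\delta\rceil$ points. Each block consists of consecutive points of a design drawn from the mixture, with a starting index uniform over the period.
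- Any remaining points are arbitrary.

For given weights $b$, put $\lambda=\sum b_l'$ and $w=(\lambda-1,b_1',\dots,b_k')^T$. Call a point inner if it has $2k$ points of its own block on each side. At an inner point, (4) gives

$$nD_{pp}-1=w^Tz(p),\qquad z(p)=(1,u_1(p),\dots,u_k(p))^T.$$

Let $A_j$ be the average of $z(p)z(p)^T$ over the inner points of block $j$, and let $\bar A=M^{-1}\sum A_j$. The $A_j$ are independent, have norm at most $k+1$, and have mean $\mathrm{diag}(1,K')$.

For large $n$, the inner points make up a fraction at least $1-3\delta$ of the design. By (4) and (12), the equally spaced part contributes at least $\eta\|w\|_2^2$ to (3). Thus, for all $b$,

$$R_n^0(b,x)\ge(1-3\delta)\,w^T(\bar A+\eta\,\mathrm{Id})w.$$

Let $\Gamma=\mathrm{diag}(1,K')+\eta\,\mathrm{Id}$, so that $\Gamma\succeq\mathrm{diag}(1,\bar K)$. Apply the Chernoff bound to

$$X_j=\Gamma^{-1/2}(A_j+\eta\,\mathrm{Id})\Gamma^{-1/2},\qquad d=k+1,\qquad L=(k+2)/\eta.$$

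The ratio $M/L$ is at least a positive multiple of $n^{1-2r}$, so the bound tends to zero. For large $n$, some realization of the design therefore satisfies $\bar A+\eta\,\mathrm{Id}\succeq(1-\delta)\Gamma$. On this design, simultaneously for all $b$,

$$R_n(b,x)\ge R_n^0(b,x)\ge(1-4\delta)\{(\lambda-1)^2+\lambda^2\phi_k\}\ge(1-4\delta)\frac{\phi_k}{1+\phi_k}.$$

Now use (17) and let $\delta\to0$. $\square$

## Appendix 4: Proof of Theorem 5

**Part 1.** Let $y\in(0,1)$ be a point with $0<g'(y)<\infty$, and let $p=\lceil ny\rceil$. Since $k/n\to0$,

$$x_{p+j}-x_p=g'(y)j/n+o\{(|j|+1)/n\}$$

uniformly in $|j|\le2k$. The three ratios entering $u_l(p)$ therefore tend to $1/2$ uniformly in $l\le k$, so $\max_{l\le k}|u_l(p)|\to0$.

This holds for almost every $y$. By (9) and bounded convergence, the first term of (3) tends to zero. The second term is $O(\|b\|_2^2)$, and (10) gives the claim.

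**Part 2.** Let $u(y,t)$ be the surplus computed from the five points $g(y+jt)$, $|j|\le2$. It is bounded, and it is continuous for $t>0$.

For $t\le1/4$, the defining equations show that doubling $t$ multiplies $g(\frac12+t)-g(\frac12)$ by $3$ and multiplies $g(\frac12)-g(\frac12-t)$ by $3/2$. At $y=1/2$, both outer triples therefore have ratio $1/3$, and the ratio of the middle triple tends to $1$ as $t\to0$. Hence

$$u(\tfrac12,t)\to c_-(\tfrac13)+\tfrac12+c_+(\tfrac13)-1=-\tfrac17.$$

Since $\int_0^1\beta=1$, continuity provides $\tau_0\in(0,1/16)$ and $\delta\in(0,1/4)$ such that

$$\int_0^1\beta(v)u(y,\tau v)\,dv\le-\frac18\qquad\text{for }|y-\tfrac12|\le\delta,\ \ \tau_0\le\tau\le2\tau_0.$$

The sums $\sum_lb_l^{\mathrm{LS}}u(y,\tau l/k)$ converge to this integral uniformly on the same set.

For large $n$, choose an integer $j\ge0$ with $\tau=2^jk/n\in[\tau_0,2\tau_0)$. On each dyadic interval of length $2^{-j}$, the function $g$ is an affine copy of itself. The number of points $p/n$ in each such interval tends to infinity.

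By (9), a fraction $2\delta+o(1)$ of all indices $p$ therefore satisfy $nD_{pp}-1\le-1/8+o(1)$. It follows from (3) that $\liminf R_n(b^{\mathrm{LS}},x)\ge\delta/32$. $\square$
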